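# Symmetrized Bregman Divergences and Metrics: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acharyya, Banerjee and Boley showed that adding two quadratic terms, with weights $\alpha$ and $\beta$, turns every symmetrized Bregman divergence into a squared metric exactly when $\alpha\beta\ge1$. In this paper, we give a simpler proof of their theorem. The new part is necessity: for $-\log x$, the triangle inequality at the points $\varepsilon,1,1/\varepsilon$ reduces to $\sqrt{\alpha+2+\beta}\le\sqrt\alpha+\sqrt\beta$. The same triangle handles matrix weights. We also strengthen the theorem by showing that, when $\alpha\beta<1$, only quadratic functions give a metric.

## 1 Introduction

Many fast methods for clustering and search rely on the triangle inequality [3], which Bregman divergences lack. Acharyya, Banerjee and Boley [2] addressed this with the Generalized Symmetrized Bregman (GSB) divergence, built from a convex function $\phi$ and weights $\alpha,\beta\ge0$. The statement they single out as their main result on it [2, Theorem 3] has two parts. If $\alpha\beta\ge1$, the square root of the divergence is a metric for every $\phi$ of Legendre type. Conversely, there is a $\phi$ for which $\alpha\beta\ge1$ is necessary. We reprove both parts.

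Sufficiency is derived in [2] from conditionally positive definite kernels and Schoenberg's theorem. Tsuchida and Nielsen [9] removed these tools by writing the divergence as a quadratic form in the increments of $(x,\nabla\phi(x))$, a viewpoint also present in [2, Lemma 1] and [6]. We use their argument for this direction and claim no novelty for it. Their theorem does not cover necessity.

The only earlier proof of necessity known to us is the one in [2]. It evaluates a scaled entropy at three points tuned to $\sqrt{\beta/\alpha}$, converts the triangle inequality into a quartic inequality in the side lengths, and then expands and factors the quartic. This choice of points requires both weights to be positive. Our proof uses the same points for all weights, including zero, and replaces the quartic computation with an evident limit and a single squaring. It also explains the threshold, which comes from comparing the cross term $2$ of the quadratic form with the cross term $2\sqrt{\alpha\beta}$ of $(\sqrt\alpha+\sqrt\beta)^2$.

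A separate argument shows that $\alpha\beta\ge1$ is necessary for *every* non-quadratic $\phi$, in every dimension. The closest earlier result we know is due to Abdullah et al. [1, Lemma 4.3], who prove a reverse triangle inequality in one dimension for $\alpha=\beta=0$.

We do not treat the Jensen-Bregman family, also studied in [2]. Its metric theory is different, since its square roots can be metrics without being embeddable in a Hilbert space [8].

Section 2 fixes notation. Section 3 proves the theorem and its matrix version. Section 4 gives the strengthening, on which Section 3 does not depend, and Section 5 concludes.

## 2 Background

We need one definition from convex analysis and one fact from linear algebra.

**2.1 Bregman Divergence** Let $\phi$ be a closed proper convex function on $\mathbb R^d$ whose domain has non-empty interior $\Theta$. It is of *Legendre type* [7] if it is strictly convex and differentiable on $\Theta$, and $\|\nabla\phi(x)\|\to\infty$ whenever $x$ approaches a boundary point of $\Theta$. An example is $-\sum_i\log x_i$ on the open positive orthant. For $x,y\in\Theta$, write $t_x=\nabla\phi(x)$ and

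$$d_\phi(x,y)=\phi(x)-\phi(y)-\langle x-y,t_y\rangle .$$

By strict convexity, $d_\phi(x,y)>0$ for $x\ne y$. Adding the two orders cancels the values of $\phi$:

$$d_\phi(x,y)+d_\phi(y,x)=\langle x-y,\,t_x-t_y\rangle . \tag{2.1}$$

**2.2 Quadratic Forms** A non-negative quadratic form can be written as $Q(p)=\|Mp\|^2$ for some matrix $M$. Hence it satisfies

$$\sqrt{Q(p+q)}\le\sqrt{Q(p)}+\sqrt{Q(q)} . \tag{2.2}$$

## 3 GSB Divergences and Metrics

For $\alpha,\beta\ge0$, the GSB divergence of [2] is

$$d^{gsb}_\phi(x,y)=d_\phi(x,y)+d_\phi(y,x)+\frac\alpha2\|x-y\|^2+\frac\beta2\|t_x-t_y\|^2 .$$

It is symmetric, zero for $x=y$ and positive otherwise, so only the triangle inequality is in question. Put

$$P(x)=(x,t_x),\qquad Q(u,v)=\alpha\|u\|^2+2\langle u,v\rangle+\beta\|v\|^2 .$$

By (2.1),

$$2\,d^{gsb}_\phi(x,y)=Q\big(P(x)-P(y)\big). \tag{3.3}$$

The following is Theorem 3 of [2], with the quantifier on $\phi$ as specified in its footnote.

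**Theorem 1** *Let $d\ge1$ and $\alpha,\beta\ge0$. Then $\sqrt{d^{gsb}_\phi}$ is a metric for every $\phi$ of Legendre type on $\mathbb R^d$ if and only if $\alpha\beta\ge1$.*

*Proof.* For the 'if' part, $\alpha\|u\|^2+\beta\|v\|^2\ge2\sqrt{\alpha\beta}\,\|u\|\|v\|\ge2|\langle u,v\rangle|$. So $Q\ge0$, and (2.2) and (3.3) give the triangle inequality.

For the 'only if' part, first let $d=1$ and take $\phi(x)=-\log x$, so that $P(x)=(x,-1/x)$. For $0<\varepsilon<1$ and $c=1/\varepsilon-1$,

$$P(1/\varepsilon)-P(1)=c\,(1,\varepsilon),\qquad P(1)-P(\varepsilon)=c\,(\varepsilon,1).$$

After cancelling $c$, the triangle inequality for these three points reads

$$\sqrt{Q(1+\varepsilon,1+\varepsilon)}\le\sqrt{Q(1,\varepsilon)}+\sqrt{Q(\varepsilon,1)} . \tag{3.4}$$

Letting $\varepsilon\to0$ gives $\sqrt{\alpha+2+\beta}\le\sqrt\alpha+\sqrt\beta$, and squaring gives $1\le\sqrt{\alpha\beta}$. For general $d$, take $\phi(x)=-\sum_i\log x_i$ and the same three multiples of $(1,\dots,1)$. This multiplies each value of $Q$ by $d$. ∎

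Geometrically, the hyperbola $(x,-1/x)$ seen from far away is a corner, with one arm along each axis. The three points form a triangle across this corner, with sides of lengths $\sqrt\alpha$, $\sqrt\beta$ and $\sqrt{\alpha+2+\beta}$.

**Example 1** For equal weights no limit is needed. If $\alpha=\beta$, the two terms on the right of (3.4) coincide, and the inequality simplifies to $(\alpha-1)(1-\varepsilon)^2\ge0$. Thus the points $\frac12,1,2$ violate the triangle inequality for every $\alpha=\beta<1$.

The same triangle applies to matrix weights. For symmetric positive definite $A$ and $B$, let

$$D^{gsb}_\phi(x,y)=\tfrac12\,Q_{A,B}\big(P(x)-P(y)\big),\qquad Q_{A,B}(u,v)=u^TAu+2u^Tv+v^TBv .$$

The next result is stated without proof in [2, Theorem 4], and its 'if' part is proved in [9]. The condition is phrased in [2] as positive semi-definiteness of $AB-I$. Since $AB$ need not be symmetric, we state it in terms of eigenvalues.

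**Theorem 2** *$\sqrt{D^{gsb}_\phi}$ is a metric for every $\phi$ of Legendre type on $\mathbb R^d$ if and only if every eigenvalue of $AB$ is at least $1$.*

*Proof.* Write $A^{1/2}BA^{1/2}=U\,\mathrm{diag}(\mu_1,\dots,\mu_d)\,U^T$ with $U$ orthogonal. This matrix is similar to $AB$, so the $\mu_i$ are the eigenvalues of $AB$. With $S=A^{-1/2}U$,

$$Q_{A,B}(Su,S^{-T}v)=\sum_i\big(u_i^2+2u_iv_i+\mu_iv_i^2\big). \tag{3.5}$$

If all $\mu_i\ge1$, this form is non-negative and (2.2) applies.

Conversely, define $\phi$ by $\phi(Sw)=-\sum_i\log w_i$. It is of Legendre type, and $\nabla\phi(Sw)=S^{-T}(-1/w_1,\dots,-1/w_d)^T$. Vary $w_j$ and keep the other coordinates fixed. By (3.5), $D^{gsb}_\phi$ becomes the scalar GSB divergence of $-\log$ with weights $1$ and $\mu_j$. The proof of Theorem 1 then gives $\mu_j\ge1$. ∎

## 4 Quadratic Functions and Metrics

In this section, we determine which individual functions still give a metric when $\alpha\beta<1$. We use two standard properties of a function of Legendre type: its gradient is continuous on $\Theta$, and it has no subgradient at any point outside $\Theta$ [7, Theorems 25.5 and 26.1]. The following lemma is the proximal point construction of Minty [4] and Moreau [5].

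**Lemma 1** *Let $\phi$ be of Legendre type, $a,b\in\mathbb R^d$ and $\lambda>0$. Then some $z\in\Theta$ satisfies $t_z-b=-\lambda(z-a)$.*

*Proof.* The function $h(z)=\phi(z)-\langle b,z\rangle+\frac\lambda2\|z-a\|^2$ is lower semicontinuous. It tends to infinity with $\|z\|$, because $\phi$ lies above a tangent plane. So $h$ has a minimizer $z$. For $w\in\mathrm{dom}(\phi)$ and $0<s\le1$, convexity of $\phi$ gives

$$0\le\frac{h(z+s(w-z))-h(z)}{s}\le\phi(w)-\phi(z)-\langle b-\lambda(z-a),\,w-z\rangle+\frac{\lambda s}{2}\|w-z\|^2 .$$

Letting $s\to0$ shows that $b-\lambda(z-a)$ is a subgradient of $\phi$ at $z$. Hence $z\in\Theta$, and this subgradient equals $t_z$. ∎

**Theorem 3** *Let $\phi$ be of Legendre type, and let $\alpha,\beta\ge0$ with $\alpha\beta<1$. Then $\sqrt{d^{gsb}_\phi}$ is a metric if and only if $\phi$ is a quadratic polynomial on $\mathbb R^d$.*

*Proof.* For the 'if' part, let $H$ be the Hessian of $\phi$, which is constant and positive definite. Then

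$$2\,d^{gsb}_\phi(x,y)=(x-y)^T(\alpha I+2H+\beta H^2)(x-y),$$

which is a squared norm of $x-y$.

For the 'only if' part, choose $\lambda>0$ with $\alpha-2\lambda+\beta\lambda^2<0$. One may take $\lambda=1/\beta$ if $\beta>0$, and $\lambda=\alpha+1$ if $\beta=0$. Given $x,y\in\Theta$, put $p=P(x)$, $q=P(y)$ and $(a,b)=(p+q)/2$. Take $z$ from Lemma 1 and put $r=P(z)$, so that

$$2r-p-q=2\big(z-a,\,-\lambda(z-a)\big).$$

By (3.3) and the triangle inequality,

$$Q(p-q)\le\Big(\sqrt{Q(r-p)}+\sqrt{Q(r-q)}\Big)^2\le2Q(r-p)+2Q(r-q).$$

The parallelogram identity holds for every quadratic form, so

$$0\le2Q(r-p)+2Q(r-q)-Q(p-q)=Q(2r-p-q)=4(\alpha-2\lambda+\beta\lambda^2)\|z-a\|^2 .$$

This forces $z=a$, and hence $t_a=b$. In other words,

$$\nabla\phi\Big(\frac{x+y}2\Big)=\frac{\nabla\phi(x)+\nabla\phi(y)}2\qquad\text{for all }x,y\in\Theta .$$

By repeated bisection and continuity, $\nabla\phi$ preserves all convex combinations. It is therefore affine, and $\phi$ is quadratic on $\Theta$. An affine gradient cannot blow up at a boundary point, so $\Theta$ has empty boundary and equals $\mathbb R^d$. ∎

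## 5 Conclusion

The condition $\alpha\beta\ge1$ is sufficient because it makes a quadratic form non-negative. It is necessary because it is the triangle inequality across a corner, and the graph of the derivative of $-\log x$ supplies such a corner. The same reasoning covers matrix weights. By Theorem 3, no choice of a non-quadratic convex function of Legendre type allows a smaller value of $\alpha\beta$.

## References

[1] A. Abdullah, J. Moeller, and S. Venkatasubramanian. Approximate Bregman near neighbors in sublinear time: Beyond the triangle inequality. arXiv:1108.0835, 2011.

[2] S. Acharyya, A. Banerjee, and D. Boley. Bregman divergences and triangle inequality. In *Proceedings of the SIAM International Conference on Data Mining*, 2013.

[3] C. Elkan. Using the triangle inequality to accelerate k-means. In *ICML*, 2003.

[4] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

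[5] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[6] F. Nielsen. Curved representational Bregman divergences and their applications. arXiv:2504.05654, 2025.

[7] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[8] S. Sra. Positive definite matrices and the S-divergence. arXiv:1110.1773, 2011.

[9] R. Tsuchida and F. Nielsen. Generalising maximum mean discrepancy: kernelised functional Bregman divergences. arXiv:2604.24047, 2026.
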